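\documentclass[a4paper,11pt]{article}
\usepackage[margin=22mm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{proposition}{Proposition}
\newcommand{\C}{\mathcal{C}}

\begin{document}

\title{\textbf{Sharp Bounds on the Value of Treatment\\
in a Basic Macroeconomic-Epidemiological Model}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We ask how much a planner who can prevent infections gains from also being able to treat them. We work in the tax-financed SIS model of La Torre, Malik and Marsiglio. Prevalence $I$, prevention $p$ and treatment $v$ generate the loss $I^2(1+p+v)^2/2$, and every level of prevention is affordable. With constant infectivity, the optimal cost under prevention alone is at most $32/27$ times the optimal cost with both instruments. When infectivity varies arbitrarily over time, the factor becomes $(1+\sqrt2)/2$. Both bounds hold for every recovery rate, discount rate and initial prevalence, and both are best possible. The first extends to all fixed contact networks when policy is not targeted. No such bound holds for treatment alone. We also vary the efficacy of treatment, normalized to one in the original model. Treatment can lower the optimal cost for some constant infectivity if and only if its efficacy exceeds $2/3$, and for some time-varying infectivity if and only if it exceeds $1/2$.
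\end{abstract}

\section{Introduction}

Many infectious diseases confer no lasting immunity, and health authorities must fight them year after year (Hethcote, 2000). They can do so by preventing new infections or by shortening existing ones. Each kind of program needs its own staff and infrastructure. Before deciding how to combine the two, a policymaker may therefore want to know how much would be lost by running only one. The answer is most useful if it does not depend on transmission rates, which are hard to measure and change with the seasons. The economic epidemiology literature has concentrated on the shape of optimal policies. Goldman and Lightwood (2002) study treatment, while Gersovitz and Hammer (2004) and Rowthorn and Toxvaerd (2020) study both instruments, with attention to externalities, steady states and history dependence. Our goal is to determine the largest share of the social cost that the second instrument can save.

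We use the susceptible-infected-susceptible (SIS) model of La Torre et al.\ (2019), which is the work closest to ours. Healthy individuals produce output, an income tax pays for health policy, and prevention and treatment enter the loss symmetrically. Those authors analyze each instrument separately and compare the two costs numerically for fifteen parameter pairs. They leave the combined use of the instruments for future work. We show that, in their model, adding treatment to prevention saves at most a fraction $5/32\approx15.6\%$ of the social cost. If infectivity may depend on time, the largest saving is $3-2\sqrt2\approx17.2\%$. Neither figure can be lowered. With constant infectivity, treatment saves nothing when prevalence starts at or below its endemic level. Adding prevention to treatment, on the other hand, can save a fraction arbitrarily close to one.

Recent studies compute optimal policies under seasonal forcing (Mateus et al., 2017; M\"uller et al., 2026), compare divisions of a budget between vaccination and treatment (Abdramane et al., 2026), or characterize transmission control when its cost scales with prevalence (Pugliese Carratelli et al., 2025). Cost ratios for SIS epidemics have been bounded in order to compare selfish and planned protection (Trajanovski et al., 2014). We know of no earlier sharp bound, uniform over the parameters, on the cost of giving up one of the two instruments. Our approach avoids first order conditions, which need not be sufficient in this non-convex problem. We convert an arbitrary policy into a purely preventive one and compare their costs. With constant infectivity the conversion is a change of clock, a classical device (Ethier and Kurtz, 1986). The worst case then occurs in the simplest network, as it does for selfish routing (Roughgarden, 2003). With time-varying infectivity the clock cannot be changed. We use instead a feedback rule and a potential function, in the manner of dissipativity theory (Willems, 1972) and competitive analysis (Sleator and Tarjan, 1985). The main work lies in finding a rule and a potential that give the exact constant.

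Section \ref{sec:sis} describes the epidemic. Section \ref{sec:mod} sets out the planner's problem and a tool for proving sharpness. Sections \ref{sec:const} and \ref{sec:seas} deal with constant and time-varying infectivity. Section \ref{sec:comp} returns to the ranking of the two instruments, and section \ref{sec:conc} discusses the limits of the results. Each proposition is stated after the argument that proves it.

\section{The Baseline SIS Model}\label{sec:sis}

A population of size one consists of infecteds $I_t$ and susceptibles $S_t=1-I_t$, with $I_0\in(0,1)$. Prevention $p_t\in[0,1]$ lowers the rate of infection, and treatment $v_t\in[0,1]$ raises the rate of recovery:
\begin{equation}\label{sis}
\dot I_t=\alpha_t(1-p_t)(1-I_t)I_t-\delta(1+\theta v_t)I_t .
\end{equation}
Here $\delta>0$ is the natural recovery rate and $\theta>0$ is the efficacy of treatment. The infectivity $\alpha_t\ge0$ is a bounded measurable function of time. For measurable $p$ and $v$, equation \eqref{sis} has a unique solution, which stays in $(0,1)$. Differential equations and inequalities are understood to hold almost everywhere.

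The model of La Torre et al.\ (2019) is the case of constant $\alpha$ and $\theta=1$. Without intervention, prevalence then tends to the endemic level $1-\delta/\alpha$ if $\alpha>\delta$, and to zero otherwise. We include $\theta$ to show how the results depend on the relative productivity of the two instruments.

\section{The Optimal Control Model}\label{sec:mod}

Output equals $S_t$, and a tax at rate $\tau_t\in[0,1]$ finances health spending, so that $\tau_tS_t=p_tS_t+v_tI_t$. A policy is thus \emph{admissible} if $p$ and $v$ are measurable, take values in $[0,1]$, and satisfy $p_tS_t+v_tI_t\le S_t$. Every policy with $v\equiv0$ is admissible. Given a discount rate $\rho>0$, the social cost is
\begin{equation}\label{cost}
\C(p,v)=\int_0^\infty \frac{I_t^2(1+p_t+v_t)^2}{2}\,e^{-\rho t}dt .
\end{equation}
We compare its infima over admissible joint, preventive and therapeutic policies:
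\[
\C_J=\inf_{p,v}\C(p,v),\qquad \C_P=\inf_{p}\C(p,0),\qquad \C_T=\inf_{v}\C(0,v).
\]
All three are positive and finite, and $\C_J\le\min\{\C_P,\C_T\}$. Measuring time in units of $1/\delta$ divides $\alpha$ and $\rho$ by $\delta$ and leaves all cost ratios unchanged. We therefore set $\delta=1$ in the proofs. We write $q$ for the level of prevention in a policy that uses no treatment.

Our extremal examples have low prevalence and little discounting. Costs are then nearly quadratic in $I_0$, and they can be estimated by completing a square, as in linear-quadratic control. Suppose that $0\le\alpha_t\le1$. Let $(p_t,v_t)\in[0,1]^2$ be measurable with $p_tv_t=0$, and let $A_t\in(0,2]$ and $B_t>0$ be locally Lipschitz solutions on $[0,\infty)$ of
\begin{align}
\dot A&=2A-4\alpha A+\alpha^2A^2,\label{A}\\
\dot B&=-(1+p+v)^2-2B\,[\alpha(1-p)-1-\theta v].\label{B}
\end{align}
Take $I_0\le1/2$. Since $\alpha_t\le1$, prevalence is non-increasing under every policy. Hence $I_t\le S_t$, and $(p,v)$ is admissible. Along its path, \eqref{sis} and \eqref{B} give $\frac{d}{dt}(BI^2)\le-I^2(1+p+v)^2$. It follows that $2\C(p,v)\le B_0I_0^2$.

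Next consider any preventive policy $q$. By \eqref{A},
\[
\dot A+2A[\alpha(1-q)-1]=(1+q-\alpha A)^2-(1+q)^2 .
\]
Along the path generated by $q$ we therefore have
\begin{align*}
\frac{d}{dt}\big(e^{-\rho t}AI^2\big)
&\ge-e^{-\rho t}I^2\big[(1+q)^2+\rho A+2A\alpha(1-q)I\big]\\
&\ge-(1+2\rho+4I_0)\,e^{-\rho t}I^2(1+q)^2 .
\end{align*}
Integration over $[0,\infty)$ yields $A_0I_0^2\le2(1+2\rho+4I_0)\,\C(q,0)$. The two estimates give the following result.

\begin{proposition}\label{lower}
Let $\delta=1$ and let $\alpha,p,v,A,B$ be as above. For all $\rho>0$ and $I_0\le1/2$,
\[
\frac{\C_P}{\C_J}\ \ge\ \frac{\C_P}{\C(p,v)}\ \ge\ \frac{A_0/B_0}{1+2\rho+4I_0}.
\]
\end{proposition}

Letting $\rho$ and $I_0$ tend to zero shows that no uniform bound on $\C_P/\C_J$ can be smaller than $A_0/B_0$. If $p\equiv0$, the same is true of $\C_P/\C_T$.

\section{Constant Infectivity}\label{sec:const}

Let $\alpha$ be constant, and denote the right side of \eqref{sis} by $f(I,p,v)$. Fix an admissible policy $(p,v)$ with path $I_t$. Suppose that a bounded measurable $m_t\ge1$, a measurable $q_t\in[0,1]$ and a constant $K$ satisfy
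\begin{equation}\label{clock}
f(I_t,p_t,v_t)=m_t\,f(I_t,q_t,0),\qquad m_t(1+q_t)^2\le K(1+p_t+v_t)^2 .
\end{equation}
The map $\sigma(t)=\int_0^tm_{t'}\,dt'$ is a bi-Lipschitz bijection of $[0,\infty)$ with $\sigma(t)\ge t$. Consider the preventive policy that applies $q_t$ at date $\sigma(t)$. By the chain rule and uniqueness of solutions, its prevalence at date $\sigma(t)$ is $I_t$. Its cost is
\begin{equation}\label{clockcost}
\int_0^\infty\frac{I_t^2(1+q_t)^2}{2}\,e^{-\rho\sigma(t)}m_t\,dt\ \le\ K\,\C(p,v).
\end{equation}

The first condition in \eqref{clock} holds for
\begin{equation}\label{mq}
m=1+\theta v,\qquad q=\frac{p+\theta v}{1+\theta v},
\end{equation}
because then $m(1-q)=1-p$. With this choice,
\[
\frac{m(1+q)^2}{(1+p+v)^2}=\frac1{1+\theta v}\left(1+\frac{(2\theta-1)v}{1+p+v}\right)^2 .
\]
This is at most one if $\theta\le1/2$, and it is largest at $p=0$ otherwise. The second condition therefore holds with $K$ equal to
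\begin{equation}\label{Kc}
K_c(\theta)=\max_{0\le v\le1}\frac{(1+2\theta v)^2}{(1+\theta v)(1+v)^2}.
\end{equation}
Taking the infimum in \eqref{clockcost} gives $\C_P\le K_c(\theta)\,\C_J$. Now note the identities
\begin{align*}
32(1+v)^3-27(1+2v)^2&=(2v-1)^2(8v+5),\\
(1+\theta v)(1+v)^2-(1+2\theta v)^2&=(2-3\theta)v+(1+2\theta-4\theta^2)v^2+\theta v^3 .
\end{align*}
The first shows that $K_c(1)=32/27$, with the maximum at $v=1/2$. In the second, all coefficients are non-negative if $\theta\le2/3$, and the coefficient of $v$ is negative if $\theta>2/3$. Hence $K_c(\theta)=1$ exactly when $\theta\le2/3$.

To prove sharpness, let $v$ be a maximizer in \eqref{Kc}, put $p=0$ and $m=1+\theta v$, and take
\[
\alpha=\frac{2m}{2m+1},\qquad A=\frac{4m^2-1}{2m^2},\qquad B=\frac{(1+v)^2}{2(m-\alpha)} .
\]
These constants solve \eqref{B}. They also solve \eqref{A}, since $\alpha A=2-1/m$. Their ratio is $A/B=(2m-1)^2/[m(1+v)^2]=K_c(\theta)$, and Proposition \ref{lower} applies.

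The upper bound does not need homogeneous mixing. Consider the network model
\begin{equation}\label{net}
\dot I_i=(1-p)(1-I_i)\sum_{j=1}^n\alpha_{ij}I_j-(1+\theta v)\delta_iI_i,\qquad i=1,\dots,n,
\end{equation}
with constant $\alpha_{ij}\ge0$ and $\delta_i>0$. Let the loss be $L(I_1,\dots,I_n)(1+p+v)^2$ for any continuous $L\ge0$. Replacing $(p,v)$ by $(q,0)$ as in \eqref{mq} divides the whole vector field by $m$, so the derivation of \eqref{clockcost} is unchanged. In the stochastic version of \eqref{net}, each $I_i$ lies in $\{0,1\}$, the two terms are the rates of infection and recovery, and $p,v$ are functions of the current configuration. The same replacement divides all jump rates by $m$. The two processes can then be built from the same sequence of configurations, with each holding time multiplied by $m$. Inequality \eqref{clockcost} holds on each sample path, and hence in expectation.

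\begin{proposition}\label{const}
If infectivity is constant, then $\C_P\le K_c(\theta)\,\C_J$ for all $\alpha,\delta,\rho$ and $I_0$. For each $\theta>0$ the constant is best possible. In particular,
\[
\C_P\le\frac{32}{27}\,\C_J\qquad\text{when }\theta=1,
\]
and $\C_P=\C_J$ holds for all parameters if and only if $\theta\le2/3$. The same bound holds in the deterministic and stochastic network models \eqref{net}, provided that every level of prevention is admissible.
\end{proposition}

Treatment acts like additional prevention combined with a faster clock. A planner without treatment can follow exactly the same epidemic path, at a slower pace. For $\theta=1$ the worst case is $\alpha/\delta=3/4$, where treatment at level $1/2$ is replaced by prevention at level $1/3$. This agrees with Table 2 of La Torre et al.\ (2019). The two largest ratios of their reported prevention and treatment costs, about $1.15$ and $1.14$, occur in the two rows with $\alpha/\delta=3/4$.

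\section{Seasonal Infectivity}\label{sec:seas}

We now let $\alpha_t$ be arbitrary. A planner who falls behind schedule would meet a different season, so the two economies must be compared at the same date. We let the economy without treatment carry more infection, and make its prevention an increasing function of the gap.

Assume first that $\theta\ge1$, and set
\begin{equation}\label{Ks}
\kappa=4-\frac2\theta\in[2,4),\qquad K=K_s(\theta)=\frac1{\sqrt\kappa\,(2-\sqrt\kappa)} .
\end{equation}
For $s\in[\sqrt\kappa,2]$ define $D=s^2-\kappa s+\kappa$ and
\[
a=\frac{s^2}{\theta D},\qquad b=\frac s\theta,\qquad w=\frac{\kappa(2-s)}{D},\qquad
z=2-w=\frac{s(2s-\kappa)}{D},\qquad g=\frac{\kappa s(2-s)}{D^2}.
\]
On this interval $D$ is positive and increasing, with $D(\sqrt\kappa)=\kappa(2-\sqrt\kappa)$. Thus $w$ decreases from $1$ to $0$, and $g$ decreases from $K$ to $0$ with $g'<0$. Using $2/\theta=4-\kappa$, we obtain
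\begin{gather}
a'=gb',\qquad aw=bg,\qquad z^2-2a=gs(\kappa-2-s),\label{id}\\
2sg-2zw-w^2=\frac wD\big[2(s-1)(2-s)+(\kappa-2)(3s-2)\big]\ge0 .\label{pos}
\end{gather}
The third identity in \eqref{id} follows from $(2s-\kappa)^2-(4-\kappa)D=\kappa(2-s)(\kappa-2-s)$. The first shows that $a$ increases to $a(2)=2$, and the second that $a/b=K$ at $s=\sqrt\kappa$.

Given $p,v\in[0,1]$, put $u=1+p+v$ and define $q\in[0,1]$ by $1-q=w(1-p)$. Then $1+q=z+wp$, while
\[
u^2-2b(1+\theta v)=(u-s)^2+s(\kappa-2-s)+2sp .
\]
Together with \eqref{id} and \eqref{pos}, this gives the key inequality
\begin{equation}\label{key}
g\big[u^2-2b(1+\theta v)\big]-\big[(1+q)^2-2a\big]=g(u-s)^2+p\,(2sg-2zw-w^2p)\ \ge\ 0 .
\end{equation}

Now fix an admissible policy $(p,v)$ and denote its prevalence by $x_t$. For $r\ge1$ let $s(r)$ solve $g(s)=K/r^2$, and for $r\le1$ let $s(r)=\sqrt\kappa$. Since $g'<0$, this function is locally Lipschitz. Let $y_t$, with $y_0=x_0$, be prevalence under no treatment and the preventive rule
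\begin{equation}\label{rule}
1-q_t=w(s_t)(1-p_t),\qquad s_t=s(y_t/x_t).
\end{equation}
On bounded time intervals $x_t$ is bounded away from zero. The resulting equation for $y$ is therefore measurable in $t$ and Lipschitz in $y$, and it has a unique global solution in $(0,1)$. Whenever $y<x$ we have $q=p$, and so
\[
\frac{d}{dt}\ln\frac yx=\alpha(1-p)(x-y)+\theta v\ge0 .
\]
Since $y_0=x_0$, it follows that $y_t\ge x_t$ at all dates. Consequently $g(s_t)y_t^2=Kx_t^2$ at all dates.

Consider the potential
\[
W_t=a(s_t)y_t^2-Kb(s_t)x_t^2=a(s_t)\,[1-w(s_t)]\,y_t^2 ,
\]
where the second form uses $Kx^2=gy^2$ and $bg=aw$. It is locally Lipschitz and non-negative, and $W_0=0$. When we differentiate the first form, the terms in $\dot s$ cancel, because $a'y^2-Kb'x^2=b'(gy^2-Kx^2)=0$. Hence
\begin{align*}
\dot W&=2ay^2\big[\alpha w(1-p)(1-y)-1\big]-2bgy^2\big[\alpha(1-p)(1-x)-1-\theta v\big]\\
&=-2bgy^2\alpha(1-p)(y-x)+y^2\big[2bg(1+\theta v)-2a\big].
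\end{align*}
Infectivity appears only in the first term of the last line, which is non-positive. Applying \eqref{key} to the second term gives
\begin{equation}\label{diss}
\dot W_t+y_t^2(1+q_t)^2\le Kx_t^2(1+p_t+v_t)^2 .
\end{equation}
Multiply by $e^{-\rho t}$ and integrate over $[0,T]$. The contribution of $\dot W$ is
\[
e^{-\rho T}W_T+\rho\int_0^Te^{-\rho t}W_t\,dt\ge0 .
\]
Letting $T\to\infty$ gives $\C(q,0)\le K\C(p,v)$. Therefore $\C_P\le K_s(\theta)\,\C_J$.

To prove sharpness, we choose infectivity so that the Riccati equation \eqref{A} follows the curve $a(s)$. Let $s_t$ now be the solution of
\[
\dot s=\theta(2-s)(\kappa-s),\qquad s_0=\sqrt\kappa ,
\]
which stays in $[\sqrt\kappa,2)$. Evaluating all functions at $s_t$, put
\[
\alpha_t=\frac za=\theta\Big(2-\frac\kappa{s_t}\Big)\in(0,1),\qquad p_t=0,\qquad v_t=s_t-1,\qquad A_t=a,\qquad B_t=b .
\]
Here $u=s$ and $b\alpha=2s-\kappa$. The right side of \eqref{B} therefore equals
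\[
-s(\kappa-2-s)-2b\alpha=(2-s)(\kappa-s)=\dot B .
\]
Multiplying by $g$ and using \eqref{id}, we find
\[
\dot A=g\dot B=2a-z^2-2zw=2a-4z+z^2 .
\]
This is \eqref{A}, because $z=\alpha A$. Since $A_0/B_0=K$, Proposition \ref{lower} shows that $K_s(\theta)$ cannot be lowered. For $\theta=1$ the extremal infectivity is
\begin{equation}\label{extremal}
\alpha_t=1-\frac1{2t+1+\sqrt2}.
\end{equation}

The example can be made periodic. Fix $\rho$ and $I_0$. Any policy can be switched off at date $T$, so each of $\C_P$ and $\C_J$ exceeds its counterpart with horizon $T$ by at most $e^{-\rho T}/(2\rho)$. Replace $\alpha$ by a smooth positive periodic function that agrees with it on $[0,T]$. For large $T$, this changes $\C_P/\C_J$ by as little as we wish.

\begin{proposition}\label{seas}
Let $\theta\ge1$. For every bounded measurable infectivity $\alpha_t\ge0$ and all $\delta,\rho$ and $I_0$, we have $\C_P\le K_s(\theta)\,\C_J$, with $K_s$ given by \eqref{Ks}. In particular,
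\[
\C_P\le\frac{1+\sqrt2}{2}\,\C_J\qquad\text{when }\theta=1 .
\]
For each $\theta\ge1$ the constant is best possible, even among smooth periodic infectivities.
\end{proposition}

Seasonality thus raises the largest value of treatment, though only slightly when $\theta=1$, however strong or irregular the seasons are. In the worst case \eqref{extremal}, infectivity starts low and climbs toward the epidemic threshold. There is little incidence to prevent at first, yet removing cases is valuable because conditions will worsen. Rule \eqref{rule} uses only the current values of $x$, $y$ and $p$, so the conversion itself needs no forecast. In particular, \eqref{diss} holds path by path when infectivity is random.

It remains to consider $\theta<1$. For $\theta\le1/2$ we repeat the argument leading to \eqref{diss} with
\[
K=1,\qquad a=b=2,\qquad w=g=\min\{1,x^2/y^2\},\qquad 1-q=w(1-p).
\]
As before, $y\ge x$, $aw=bg$ and $gy^2=Kx^2$. The potential $W=2(y^2-x^2)$ is non-negative and starts at zero. The left side of \eqref{key} is again non-negative, because $u^2\ge(1+p)^2+2v$ implies
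\[
(1+q)^2-4=w\big[w(1-p)^2-4(1-p)\big]\le w\big[(1+p)^2-4\big]\le w\big[u^2-4(1+\theta v)\big].
\]
Hence $\C_P=\C_J$.

For $1/2<\theta<1$, let $\varepsilon>0$. On $[\varepsilon,\infty)$ take $\alpha=1$, $(p,v)=(1,0)$ and $A=B=2$, which solve \eqref{A} and \eqref{B}. On $[0,\varepsilon)$ take $\alpha=1/2$ and $(p,v)=(0,2\theta-1)$, and solve both equations backward. The left derivatives at $\varepsilon$ are $\dot A=1$ and $\dot B=1+(2\theta-1)^2$. For small $\varepsilon$ we thus have $0<B_t<A_t<2$ on $[0,\varepsilon)$. Proposition \ref{lower} then gives $\C_P>\C_J$ for small $\rho$ and $I_0$.

Finally, let $(p,v)$ be admissible at an efficacy $\theta<1$. At efficacy one, the policy $(p,\theta v)$ is admissible, produces the same path and costs no more. The bound $(1+\sqrt2)/2$ therefore holds for all $\theta<1$.

\begin{proposition}\label{threshold}
The equality $\C_P=\C_J$ holds for all time-varying infectivities and all $\delta,\rho$ and $I_0$ if and only if $\theta\le1/2$. For $1/2<\theta<1$, the supremum of $\C_P/\C_J$ lies in $\big(1,(1+\sqrt2)/2\big]$.
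\end{proposition}

Propositions \ref{const} and \ref{threshold} single out the range $1/2<\theta\le2/3$. A treatment with such an efficacy cannot lower the optimal cost of any disease with constant infectivity. It can do so, however, shortly before infectivity rises.

\section{Prevention vs Treatment}\label{sec:comp}

Table \ref{tab} collects the worst-case ratios. We now ask when treatment has no value at all, and whether it could in turn replace prevention. We do so in the original model, with $\theta=1$ and constant $\alpha$.

\begin{table}[h!]
\centering
\begin{tabular}{|c|c|c|}
\hline
Efficacy $\theta$ & Constant infectivity & Time-varying infectivity\\ \hline
$\le 1/2$ & $1$ & $1$\\
$2/3$ & $1$ & $>1$\\
$1$ & $32/27\approx1.185$ & $(1+\sqrt2)/2\approx1.207$\\
$3/2$ & $\approx1.623$ & $\approx1.669$\\
$2$ & $\approx2.095$ & $\approx2.155$\\ \hline
\end{tabular}
\caption{Supremum of $\C_P/\C_J$, from Propositions \ref{const}--\ref{threshold}.}\label{tab}
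\end{table}

Set $\delta=1$ and suppose that $\alpha(1-I_0)\ge1$. Under any policy, prevalence is at most its uncontrolled value, which never exceeds $1-1/\alpha$. Thus $R_t=\alpha(1-I_t)\ge1$ at all dates. Write $\dot I_t=-d_tI_t$, where $d_t=1+v_t-R_t(1-p_t)$. We verify \eqref{clock} with $K=1$.

When $d\le1$, take $m=1$ and $q=p+v/R$. Then $q\le1$, the value of $\dot I$ is unchanged, and $1+q\le1+p+v$. When $d>1$, take $q=1$ and $m=d$. The first condition in \eqref{clock} holds because $f(I,1,0)=-I$. Since $R\ge1$ implies $d\le p+v$, we also have
\[
m(1+q)^2=4d\le4(p+v)\le(1+p+v)^2 .
\]
Hence $\C_P=\C_J$ by \eqref{clockcost}.

Suppose further that $\alpha(1-I_0)\ge2$. Treatment at most doubles the recovery rate, so on its own it cannot bring prevalence below $I_0$. Thus $\C_T\ge I_0^2/(2\rho)$, whereas full prevention costs $2I_0^2/(2+\rho)$. Restoring $\delta$, we obtain our last result.

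\begin{proposition}\label{rank}
Let $\theta=1$ and let $\alpha$ be constant. If $I_0\le1-\delta/\alpha$, then $\C_J=\C_P\le\C_T$ for every $\rho>0$. If $I_0\le1-2\delta/\alpha$, then
\[
\frac{\C_T}{\C_J}\ge\frac{2\delta+\rho}{4\rho}.
\]
In particular, no constant bounds $\C_T/\C_J$ uniformly over the parameters.
\end{proposition}

La Torre et al.\ (2019) conclude from their simulations that treatment is preferable when infectivity is high. Proposition \ref{rank} shows that this conclusion fails if infectivity is raised with the other parameters held fixed. Once $\alpha\ge\delta/(1-I_0)$, prevention alone does as well as any combination of the instruments. Their simulations impose $\delta>\alpha-\rho/2$, so the recovery rate rises with infectivity and the endemic level stays below $\rho/(2\alpha)$. With their values $\rho=I_0=0.04$, every case with $\alpha\ge0.5$ starts above its uncontrolled long run level. The three rows of their table that satisfy $I_0\le1-\delta/\alpha$ all favor prevention, as the proposition predicts.

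\section{Conclusion}\label{sec:conc}

Prevention and treatment enter the loss \eqref{cost} symmetrically, yet their values are very different. At the efficacy used by La Torre et al.\ (2019), giving up treatment multiplies the optimal cost by at most $32/27$, or by at most $(1+\sqrt2)/2$ if infectivity varies over time. Giving up prevention can multiply it by an arbitrarily large factor.

These results rest on two features of that model: the cost of intervention scales with prevalence, and full prevention can be financed. The way costs depend on the state is known to matter in epidemic control (Salda\~na et al., 2020), and we make no claim for additive losses or for a tax ceiling below one. We have not determined the exact seasonal constant for $1/2<\theta<1$. Our network bound requires constant contact rates and the same policy for all groups. Finding the sharp constants for seasonal networks and for targeted policies would be a natural next step.

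\section*{References}

\begin{enumerate}
\itemsep -0.1cm
\item Abdramane, A.S., Djimramadji, H., Daoussa Haggar, M.S., Tchepmo Djomegni, P.M., Arino, J. (2026). Dose-limited interventions in an epidemiological model, arXiv:2605.17313
\item Ethier, S.N., Kurtz, T.G. (1986). Markov processes: characterization and convergence (Wiley: New York)
\item Gersovitz, M., Hammer, J.S. (2004). The economical control of infectious diseases, Economic Journal 114, 1--27
\item Goldman, S.M., Lightwood, J. (2002). Cost optimization in the SIS model of infectious disease with treatment, Topics in Economic Analysis and Policy 2, Article 4
\item Hethcote, H.W. (2000). The mathematics of infectious diseases, SIAM Review 42, 599--653
\item La Torre, D., Malik, T., Marsiglio, S. (2019). Optimal control of prevention and treatment in a basic macroeconomic-epidemiological model, arXiv:1910.03383
\item Mateus, J.P., Rebelo, P., Rosa, S., Silva, C.M., Torres, D.F.M. (2017). Optimal control of non-autonomous SEIRS models with vaccination and treatment, arXiv:1706.06843
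\item M\"uller, L., Sartori, F., Dehning, J., Eggl, M.F., Priesemann, V. (2026). Optimizing infectious disease mitigation under dynamic conditions, Proceedings of the National Academy of Sciences; arXiv:2512.11454
\item Pugliese Carratelli, G., Cheng, X., Parag, K.V., Lestas, I. (2025). Fundamental limits on taming infectious disease epidemics, arXiv:2509.11764
\item Roughgarden, T. (2003). The price of anarchy is independent of the network topology, Journal of Computer and System Sciences 67, 341--364
\item Rowthorn, R., Toxvaerd, F. (2020). The optimal control of infectious diseases via prevention and treatment, Cambridge Working Papers in Economics 2027; earlier version CEPR Discussion Paper 8925 (2012)
\item Salda\~na, F., Camacho-Guti\'errez, J.A., Korobeinikov, A. (2020). Impact of a cost functional on the optimal control and the cost-effectiveness: control of a spreading infection as a case study, arXiv:2011.06648
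\item Sleator, D.D., Tarjan, R.E. (1985). Amortized efficiency of list update and paging rules, Communications of the ACM 28, 202--208
\item Trajanovski, S., Hayel, Y., Altman, E., Wang, H., Van Mieghem, P. (2014). Decentralized protection strategies against SIS epidemics in networks, arXiv:1409.1730
\item Willems, J.C. (1972). Dissipative dynamical systems, part I: general theory, Archive for Rational Mechanics and Analysis 45, 321--351
\end{enumerate}

\end{document}
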